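# Robust Filters That Never Forget

Claude

*Autonomous unpublished manuscript*

### Abstract

A filter can be protected against outliers by replacing its observation density with a heavier-tailed weight. Calvet, Czellar and Ronchetti give a condition on this weight, stated in terms of the one-step forecast, that bounds the impact of a new observation uniformly over models. We show that the guarantee cannot be carried to later dates when the forecast comes from the robust filter itself, as it does in their particle algorithm. We consider finite-state models with positive transition probabilities and univariate Gaussian observations, and $C^1$ location-scale weights with polynomial tails and controlled log-derivatives. For every such weight that meets their condition, we construct a model with the following property. If the first observation falls in a certain interval, its impact on the filter grows exponentially, almost surely along uncontaminated data. An arbitrarily small change in that observation makes the two resulting filters nearly mutually singular at infinitely many dates. The long-run error of the robust particle filter also stays above a constant that does not depend on the number of particles. More generally, a weight in this class forgets in all such models if and only if its ratios across states do not depend on the forecast.

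**Keywords:** filter stability, hidden Markov model, impact function, Lyapunov exponent, particle filter, robust statistics.

# 1 Introduction

A filter reuses its own output, so an outlier matters both when it arrives and afterwards. Consider a hidden Markov chain $x_t$ on a finite set, with kernel $\rho(x_t|x_{t-1})$, and observations $y_t\sim\mathcal N[m(x_t),\sigma(x_t)^2]$. Calvet, Czellar and Ronchetti (2013, 2015), henceforth CCR, robustify Bayes' rule by substituting a weight $w$ for the observation density:

$$
\lambda_t(x)\propto w(y_t,\mu_t;x)\,\bar\lambda_t(x),\qquad
\mu_t=\sum_x m(x)\bar\lambda_t(x),\qquad
\bar\lambda_{t+1}(x')=\sum_x\rho(x'|x)\lambda_t(x).\tag{1.1}
$$

The weight depends on the forecast $\mu_t$, which we call the *center*. Their robustness condition is

$$
|y-\mu|\;\big|\partial_y\log w(y,\mu;x)\big|\le c .\tag{1.2}
$$

It bounds the impact of $y_t$ on $\lambda_t$ by a constant that does not depend on the model. In (1.1) the center is computed from the robust filter. This is how the particle algorithm of CCR proceeds (Section 3.6.2; all numbering refers to the 2013 version).

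We ask whether this protection lasts. When all transition probabilities are positive, the Bayes filter forgets any observation at a geometric rate, even if the observation density is misspecified (Atar and Zeitouni, 1997; Le Gland and Mevel, 2000). One might expect a robust filter to do at least as well. However, the center creates a feedback loop: an observation moves the forecast, which changes the weight given to the next observation. We show that this loop can destroy forgetting, and that no regular way of enforcing (1.2) avoids the problem.

Robust filtering has since been developed through generalized Bayesian updates (Boustati et al., 2020). Bounded posterior influence has been proved for several filters by Duran-Martin et al. (2024), Reimann and Reich (2026) and Yiu et al. (2026). That criterion concerns the update in which the outlier enters. Counterexamples to forgetting for the Bayes filter (Kaijser, 1975; van Handel, 2012) lie outside the class of finite chains with positive transitions. Closest in spirit is the non-invertibility of observation-driven volatility recursions (Sorokin, 2011). There the feedback is part of the model, whereas here it is introduced by robustification. We know of no earlier example or characterization of non-forgetting for (1.1) with a positive kernel.

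Our contributions are organized as follows. In Section 2, we define the delayed impact of an observation. For the Huberized weight of CCR, we determine its worst-case growth rate, with the exact leading constant when the state means are far apart.

Section 3 contains the main result. A regular weight either has ratios that are free of the center, in which case it always forgets, or it fails to forget on clean data in some model. Every regular weight satisfying (1.2) is of the second kind.

In Section 4, we deduce a lower bound for the robust particle filter and show what it costs to restore forgetting. Section 5 concludes. The Appendix contains the assumptions and the proofs.

# 2 The Delayed Impact of an Observation

## 2.1 Weight Rules

A *rule* is a positive function $\omega$ on $\mathbb R^2$. It assigns to a state with mean $m$ and standard deviation $\sigma$ the weight

$$
w(y,\mu;x)=\frac1\sigma\,\omega\Big(\frac{y-m}{\sigma},\frac{\mu-m}{\sigma}\Big).
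$$

A rule is *regular* if it satisfies the smoothness and tail conditions of Assumption 2. Throughout, models satisfy Assumption 1.

The robustified Gaussian of CCR, given by their equations (3.8)–(3.9), is the *Huberized rule*

$$
\omega_c(r,e)=\frac1{\sqrt{2\pi}}\exp\Big\{-\int_0^r\operatorname{sgn}(v)\min\Big(|v|,\frac c{|v-e|}\Big)dv\Big\},\qquad c>1.\tag{2.1}
$$

Its normalized version is $\omega_c(r,e)/\int\omega_c(v,e)\,dv$. Both satisfy (1.2), and both are regular by Lemma 1.

As in CCR, the *efficiency cost* at a date is the Kullback-Leibler divergence from the Gaussian predictive density to the normalized robustified one, both mixed over the same predicted state distribution. When all states have the same mean, CCR bound it by

$$
\alpha_c=\log\int\omega_c(r,0)\,dr .
$$

For instance, $\alpha_c=0.01$ when $c=5.1413$.

**Definition 1 (Center-free rule)** *A rule is center-free if the ratio of the weights of any two Gaussian states does not depend on $\mu$.*

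## 2.2 Delayed Impact

Write $\operatorname{osc}$ for the maximum minus the minimum over states.

**Definition 2 (Delayed impact)** *The impact of $y_1$ at date $t$ is*

$$
S_t=|y_1-\mu_1|\operatorname{osc}\ell_t,\qquad\text{where }\ell_t(x)=\partial_{y_1}\log\lambda_t(x).
$$

The impact function of CCR is $v\,\partial_{y_1}KL[P,\lambda_t]$ with $t=1$ and $P=\bar\lambda_1$. For any $t$, the supremum of this expression over fixed reference distributions $P$ and disturbances $|v|\le|y_1-\mu_1|$ lies between $S_t/2$ and $S_t$. Condition (1.2) gives $S_1\le2c$, which is the estimate behind their Proposition 2.

**Proposition 1 (Propagation of the impact)** *Consider an $\eta$-mixing model and positive $C^1$ weights. Suppose that $\operatorname{osc}\partial_\mu\log w(y,\mu;\cdot)\le\Gamma$ for all $y$ and all $\mu\in[\min m,\max m]$. Then, along every data sequence,*

$$
S_t\le S_1\Big[\eta\Big(1+\frac{\Gamma\operatorname{osc}m}{4}\Big)\Big]^{t-1}.
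$$

The Bayes filter and all center-free rules have $\Gamma=0$, and we recover the classical rate $\eta$. The same rate holds when all means are equal.

## 2.3 The Worst-Case Growth Rate

Call $\operatorname{osc}m/\min\sigma$ the *spread* of a model. For the Huberized rule, let $G(\eta,d)$ be the supremum of $\limsup_tS_t^{1/t}$ over all $\eta$-mixing models with spread at most $d$, all initial distributions and all data sequences.

**Proposition 2 (Worst-case growth)** *If $0<\eta<1$ and $d>4\sqrt c$, then*

$$
\eta\Big(\frac d4\sqrt{d^2-16c}-1\Big)\;\le\;G(\eta,d)\;\le\;\eta\Big(\frac d4\,(d+6\sqrt c)+1\Big).
$$

*In particular, $G(\eta,d)\sim\eta d^2/4$ as $d\to\infty$. Two states suffice for the lower bound.*

*Illustrative Example.* Take two states with means $\pm5$, unit variances, and probability $3/4$ of remaining in place. Let $c=5.1413$. Along the data used in the proof, the impact of $y_1$ on the robust filter is multiplied by about $4.8$ every period. Its impact on the Bayes filter is at least halved.

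These data lie midway between the two means and are very unlikely. We now turn to data generated by the model.

# 3 Robustness and Forgetting

## 3.1 A Dichotomy

Total variation distance is normalized to lie in $[0,1]$.

**Proposition 3 (Robustness is incompatible with forgetting)** *Let $\omega$ be a regular rule that is not center-free. There exist a finite-state Gaussian model with positive transition probabilities, an open interval $U$, and constants $\Lambda,\vartheta>0$ with the following properties. Let the data be generated by the model, conditionally on any value $y_1\in U$.*

*(i) Almost surely, $\liminf_{t\to\infty}t^{-1}\log S_t\ge\Lambda$.*

*(ii) Replace $y_1$ by any other value $\tilde y_1\in U$, keep all later observations, and call the resulting filter $\tilde\lambda_t$. Then almost surely*

$$
\limsup_{t\to\infty}\|\lambda_t-\tilde\lambda_t\|_{TV}\ge\vartheta .
$$

*Moreover:*

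*(iii) A regular rule satisfying (1.2) is never center-free, and for such a rule $\vartheta$ can be any prescribed number in $(0,1)$.*

*(iv) For the Huberized rule, normalized or not, and any $\alpha>0$, the model can also be chosen so that the expected efficiency cost is at most $\alpha_c+\alpha$ at every date.*

Propositions 1 and 3 together give a characterization: **a regular rule forgets in every model satisfying Assumption 1 if and only if it is center-free.**

The failure therefore cannot be removed by increasing $c$, by normalizing the weights, or by passing to a smoother regular rule that satisfies (1.2). By part (iv), it also occurs in models where the expected efficiency cost shows nothing unusual. In the same models, the Bayes filter forgets geometrically along every data sequence.

The models have many states, widely different variances and slow mixing. We make no claim that $\Lambda$ is large or that near-singular dates are frequent.

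## 3.2 Outline of the Construction

The predicted distribution is described by a slowly varying vector $z\in\mathbb R^2$ and a few short-lived coordinates. Most observations come from states whose variances are so large, and so far apart, that any regular rule recognizes the variance. Such an observation sets the next center to $\langle n,z\rangle+\beta$, where the direction $n$ and offset $\beta$ depend on the recognized variance.

Occasionally the next observation comes from one of two *calm* states. The filter gives the first of them a probability $q(y,\mu)$, and the kernel converts this probability into the move

$$
z\longmapsto\kappa\big[z+q\big(y,\langle n,z\rangle+\beta\big)\,u\big],\qquad u\perp n,\quad\kappa<1 .
$$

For a center-free rule this is a contraction. For any other rule it is a damped shear. Shears in random directions stretch vectors on average, a principle that goes back to Furstenberg (1963). We show that the damping can be made weak enough for the stretching to prevail, whatever the shape of $q$. The bound on the inverse of each update holds for every observation, so rare events cannot make the two filters coalesce.

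# 4 Applications

## 4.1 Particle Filtering

The robust particle filter of CCR moves $N$ particles with the kernel $\rho$ and estimates $\mu_t$ by their average mean. It then weights them by $w$ and resamples. Let $\lambda_t^N$ be the weighted empirical distribution.

For a mixing kernel and fixed weights with bounded ratios, the error of a particle filter is $O(N^{-1/2})$ uniformly in time (Del Moral and Guionnet, 2001). No bound of this kind holds here.

**Proposition 4 (No time-uniform particle approximation)** *In the model of Proposition 3, there exists $\delta>0$ such that, on data generated by the model,*

$$
\liminf_{t\to\infty}\mathbb E\|\lambda_t^N-\lambda_t\|_{TV}\ge\delta\qquad\text{for every }N .
$$

## 4.2 Restoring Forgetting

One can center each weight at the mean of its own state. This is the familiar device of heavy-tailed observation noise (e.g., Meinhold and Singpurwalla, 1989). Forgetting is restored, but the bound on the impact must then depend on the model.

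**Proposition 5 (State-centered weights)** *In an $\eta$-mixing model with spread $d$, the rule $\omega(r,e)=\omega_c(r,0)$ has efficiency cost at most $\alpha_c$ and satisfies*

$$
S_t\le2(c+d\sqrt c)\,\eta^{t-1}
$$

*along every data sequence. For every regular center-free rule, the worst-case value of $S_1$ grows at least linearly in $d$.*

# 5 Conclusion

Condition (1.2) gives a model-free bound on the immediate impact of an observation by tying the weights to the forecast. When the forecast comes from the filter itself, this link can make an arbitrarily small perturbation permanent. Among regular rules, forgetting in all positive finite-state models holds exactly when the link is absent.

In a given application, Proposition 1 offers a sufficient condition for stability. It would be useful to find weaker conditions that hold along typical data, and to learn how few states are needed for the behavior in Proposition 3.

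# A General Assumptions

**Assumption 1 (Model)** *The state space is finite and all transition probabilities are positive. Given the states, the observations are independent with laws $\mathcal N[m(x_t),\sigma(x_t)^2]$. The filter uses the true kernel, and $\bar\lambda_1$ is the law of $x_1$ and is positive.*

A model is *$\eta$-mixing* if $(1-\eta)\pi(x')\le\rho(x'|x)\le(1+\eta)\pi(x')$ for some positive vector $\pi$. Every model satisfying Assumption 1 is $\eta$-mixing for some $\eta<1$.

**Assumption 2 (Regular rule)** *The function $\omega$ is positive and $C^1$. There are constants $C,k$ and $\nu>1$ such that, for all $r$ and $e$,*

$$
\|\nabla\log\omega(r,e)\|\le C(1+|e|)^k,\qquad C^{-1}\le(1+|r|)^{\nu}\,\omega(r,0)\le C .
$$

# B Proofs

We write $\lambda(f)=\sum_xf(x)\lambda(x)$.

## Proof of Proposition 1

Let $\bar\ell_{t+1}=\partial_{y_1}\log\bar\lambda_{t+1}$. Then $\bar\ell_{t+1}(x')$ is the mean of $\ell_t$ under the distribution proportional to $\lambda_t(x)\rho(x'|x)$.

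For two values of $x'$, the ratio of these distributions lies in an interval $[s,\Theta s]$, where $\Theta=(1+\eta)^2/(1-\eta)^2$. Their total variation distance is therefore at most

$$
\frac{(1-s)(\Theta s-1)}{(\Theta-1)s}\le\frac{\sqrt\Theta-1}{\sqrt\Theta+1}=\eta .
$$

Hence $\operatorname{osc}\bar\ell_{t+1}\le\eta\operatorname{osc}\ell_t$, which is the inequality of Hopf (1963).

Next, $\partial_{y_1}\mu_{t+1}$ is the covariance of $m$ and $\bar\ell_{t+1}$ under $\bar\lambda_{t+1}$. Its absolute value is at most $\frac14\operatorname{osc}m\operatorname{osc}\bar\ell_{t+1}$. Finally, (1.1) gives

$$
\operatorname{osc}\ell_{t+1}\le\operatorname{osc}\bar\ell_{t+1}+\Gamma\,|\partial_{y_1}\mu_{t+1}|,
$$

and the result follows by induction. □

## Properties of the Huberized Rule

**Lemma 1** *The Huberized rule and its normalized version are regular. Moreover,*

$$
\min(e,0)-3\sqrt c\le\partial_e\log\omega_c(r,e)\le\max(e,0)+3\sqrt c,\qquad\int\omega_c(r,e)\,dr\le C(1+|e|).
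$$

**Proof of Lemma 1.** Since $\omega_c(-r,-e)=\omega_c(r,e)$, assume $e\ge0$. For $v>0$, the second term of the minimum in (2.1) is active on two sets:

- the half-line $(v^*,\infty)$, where $v^*=(e+\sqrt{e^2+4c})/2$;
- if $e>2\sqrt c$, the interval $(v_-,v_+)$, where $v_\pm=(e\pm\sqrt{e^2-4c})/2$.

Thus, for $r\ge0$,

$$
\partial_e\log\omega_c=\int_{(v_-,v_+)\cap(0,r)}\frac{c\,dv}{(v-e)^2}-\int_{(v^*,\infty)\cap(0,r)}\frac{c\,dv}{(v-e)^2}.\tag{B.1}
$$

The first integral increases with $r$ to $\sqrt{(e^2-4c)^+}\in[e-2\sqrt c,e]$. The second vanishes until the first has reached this value, and never exceeds $v^*\le e+\sqrt c$.

For $r<0$, the derivative lies between $0$ and $\int_{v_0}^\infty c\,(v+e)^{-2}dv=v_0\le\sqrt c$, where $v_0>0$ solves $v_0(v_0+e)=c$. These expressions are continuous in $(r,e)$. So is $\partial_r\log\omega_c$, whose absolute value is at most $e+\sqrt c$.

We have $\omega_c\le1$, and $\omega_c$ is proportional to $|r-e|^{-c}$ on each half-line where $|r|\ge e+\sqrt c$. This gives the tail condition with $\nu=c$ and the bound on the integral. The log-derivative of the normalizing integral is an average of $\partial_e\log\omega_c$, so the normalized rule is regular too. □

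## Proof of Proposition 2

By Lemma 1 we can take $\Gamma=\operatorname{osc}m/\min\sigma^2+6\sqrt c/\min\sigma$. Proposition 1 then gives the upper bound.

For the lower bound, take states $x=\pm1$ with means $xd/2$, unit variances, and $\rho(x'|x)=(1+\eta xx')/2$. Let $\chi(y,\mu)$ be the logarithm of the weight of state $+1$ over that of state $-1$. By symmetry and (B.1),

$$
\chi(0,0)=0,\qquad\partial_y\chi(0,0)=d,\qquad\partial_\mu\chi(0,0)=-\sqrt{d^2-16c}.
$$

The filter $\lambda_1$ is uniform when $2\operatorname{artanh}(2\mu_1/d)+\chi(y_1,\mu_1)=0$. Near the origin this equation defines a curve $y_1(\mu_1)$ with slope less than one. Choose a point on it with $y_1\ne\mu_1$ and $\partial_y\chi\ne0$, so that $S_1>0$.

Set $y_t=0$ for $t\ge2$. The filter then stays uniform. An infinitesimal change $\zeta$ in its log-odds changes the predicted log-odds by $\eta\zeta$ and the center by $\eta d\zeta/4$. Each period therefore multiplies $\zeta$ by $\eta(1-\frac d4\sqrt{d^2-16c})$. □

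## Proof of Proposition 3

### Step 1: The calm states

For two Gaussian laws with weights $w_\pm$ and prior probabilities $\varpi_\pm$, define

$$
q(y,\mu)=\frac{\varpi_+w_+(y,\mu)}{\varpi_+w_+(y,\mu)+\varpi_-w_-(y,\mu)} .
$$

We choose the pair so that

$$
|q(y_*,\mu_*)-q(y_*,\mu^*)|>\vartheta,\qquad\inf_{y\in U}|\partial_yq(y,\mu_1)|>0,\tag{B.2}
$$

for some $y_*,\mu_*,\mu^*,\mu_1$ and some bounded open interval $U$ not containing $\mu_1$.

Let $\chi$ be the log-ratio of the weights of $\mathcal N(0,1)$ and $\mathcal N(0,\sigma^2)$. Assumption 2 gives

$$
\chi(0,0)-\chi(\sigma,0)=\nu\log\sigma+O(1)\qquad(\sigma\to\infty).\tag{B.3}
$$

Suppose that (1.2) holds. Then $|\partial_y\chi|\le2c/|y-\mu|$, so $\chi(0,\mu)-\chi(\sigma,\mu)\to0$ as $\mu\to\infty$. For one of the points $y_*\in\{0,\sigma\}$, the difference $|\chi(y_*,0)-\chi(y_*,\mu)|$ can therefore be made arbitrarily large. Choose the prior odds so that the two corresponding posterior log-odds are opposite. This gives (B.2) for any prescribed $\vartheta<1$, with $\mu_1=0$. It also shows that the rule is not center-free.

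For a general rule that is not center-free, start from a pair whose weight ratio depends on $\mu$. If the ratio does not depend on $y$, use (B.3) to find a third Gaussian whose ratio to the first does. Its ratios to both members of the pair then depend on $y$, and at least one of them depends on $\mu$. So (B.2) holds for some $\vartheta>0$.

Fix the pair, and call its mixture the *calm law*. The function $a=\partial_\mu q$ is continuous, is not identically zero, and satisfies $|a(y,\mu)|\le C(1+|\mu|)^k$.

### Step 2: A random system in the plane

For a large number $L$, set

$$
p=L^{-1/10},\quad\gamma=L^{-6/5},\quad\kappa=1-\gamma,\quad\varepsilon=\gamma/10,\quad R=2/\varepsilon^2,\quad X=L^{2/3}.
$$

An *instruction* is a triple $(n,\beta,u)\in\mathbb R^2\times\mathbb R\times\mathbb R^2$. It is *idle* if $u=0$. It is a *shear* if $n$ and $u$ are orthogonal unit vectors and $|\beta|\le L$.

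The *planar system* has a position $z$ and a pending instruction $(n,\beta,u)$. At each date, independently, one of three things happens.

- With probability $p$, a value $y$ is drawn from the calm law. The position moves to $\kappa[z+q(y,\langle n,z\rangle+\beta)u]$, and the instruction is reset to zero.
- With probability $1/2$, the position moves to $\kappa z$, and a new shear instruction is drawn from a law $Q$.
- Otherwise the position moves to $\kappa z$, and the new instruction is idle.

The ball $|z|\le R$ is invariant. The choice of idle instructions does not affect the positions.

**Lemma 2** *For arbitrarily large $L$, there exist a finitely supported law $Q$, an integer $T$ and $\delta_0>0$ with the following property. Start two copies in the ball, with difference $0<|\Delta z_0|\le\delta_0$, and drive them by the same randomness. Let their common initial instruction be idle, or a shear multiplied by some $\theta\in[0,1]$. Then*

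$$
\mathbb E\log\frac{|\Delta z_T|}{|\Delta z_0|}\ge2 .
$$

*The same inequality holds for tangent vectors.*

**Proof of Lemma 2.** Constants in this proof do not depend on $L$. For unit vectors $n,v$ and real $a$, put

$$
D(a,n,v)=\frac12\sum_\pm\log\big|v\pm a\langle n,v\rangle n^\perp\big|,\qquad\varphi(a)=\frac12\log(1+a^2/4).
$$

The matrix $I\pm a\,n^\perp n^{\top}$ has singular values $s$ and $1/s$, with $s^2+s^{-2}=2+a^2$. Recall the elementary identity, used in this context by Avila and Bochi (2002),

$$
\frac1{4\pi}\int_0^{2\pi}\log(s^2\cos^2\phi+s^{-2}\sin^2\phi)\,d\phi=\log\frac{s+s^{-1}}2 .
$$

It shows that the mean of $D$ over a uniform direction $n$ is $\varphi(a)$.

The product of the two squared norms in $D$ is at least $1-a^2$, and each is at least $1/(2+a^2)$. Use the first bound for $a^2\le1/2$ and the second otherwise. This gives $D\ge-C_0\varphi(a)$ for an absolute constant $C_0$.

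*Mean stretching.* With $y$ drawn from the calm law, define

$$
\Phi(L)=\int_{-L}^L\mathbb E\,\varphi[a(y,\mu)]\,d\mu .
$$

This function is nondecreasing, eventually positive, and $O(L\log L)$. Hence there are arbitrarily large $L$ such that

$$
\Phi(L+X)\le\Big(1+\frac1{2C_0}\Big)\Phi(L-X).
$$

Indeed, otherwise $\log\Phi(L)$ would grow at least as fast as a positive multiple of $L^{1/3}$. Fix such an $L$.

Let $n$ be uniform on the circle, let $\beta$ be uniform on $[-L,L]$, and let $u=\pm n^\perp$ with a fair sign, all independent. Define

$$
H(z,v)=\mathbb E\,D\big[a(y,\langle n,z\rangle+\beta),n,v\big].
$$

If $|z|\le X$, the range of $\langle n,z\rangle+\beta$ contains $[-L+X,L-X]$ and is contained in $[-L-X,L+X]$. Therefore

$$
2L\,H(z,v)\ge\Phi(L-X)-C_0\big[\Phi(L+X)-\Phi(L-X)\big]\ge\tfrac12\Phi(L-X).
$$

By uniform continuity, we can replace the law of $(n,\beta)$ by a finitely supported one, keeping the independent sign, so that $H\ge c_0/L$ for all $|z|\le X$ and $|v|=1$. Here $c_0>0$. This defines $Q$. On the whole ball $|z|\le R$, we have $H\ge-C\log L$.

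*Confinement.* The position is a geometrically weighted sum of $z_0$ and of the moves $qu$, each of norm at most one. Reveal the sign of an instruction only when it is executed. Apart from the move at the first date, the moves are then martingale differences.

Since $\sum_i\kappa^{2i}\le1/\gamma$, Azuma's inequality applied to each coordinate gives

$$
\mathbb P(|z_t|>X)\le4\exp(-\gamma X^2/16)=4\exp(-L^{2/15}/16)=:b_L
$$

as soon as $\kappa^t(R+1)\le X/2$.

*Growth.* With probability $p/2$, a shear instruction at one date is followed by a calm observation at the next. After a delay that is uniform in the initial condition, the expected increment of the log-norm of a tangent vector is thus at least

$$
-2\gamma+\frac p2\Big[\frac{c_0}L(1-b_L)-C\,b_L\log L\Big].
$$

This is positive for large $L$, because $p/L=L^{-11/10}$ dominates $\gamma$. The earlier increments are bounded below. So for some $T$, the expected total increment is at least $3$, uniformly in the initial condition.

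Finite differences evolve by the same matrices, with $a$ averaged over the interval between the two centers. These matrices and their inverses are bounded uniformly in $y$. As $|\Delta z_0|\to0$, they converge to the tangent matrices, uniformly for bounded $y$. This yields $\delta_0$. □

### Step 3: The model

Fix $\vartheta'>\vartheta$ smaller than the first quantity in (B.2). If $z\ne\tilde z$, some affine function maps $\kappa z$ to $\mu_*$ and $\kappa\tilde z$ to $\mu^*$. By compactness, there is a finite set of idle instructions, called *readouts*, with the following property. For all $z,\tilde z$ in the ball with $|z-\tilde z|\ge\delta_0$, some readout satisfies

$$
\big|q(y_*,\langle n,\kappa z\rangle+\beta)-q(y_*,\langle n,\kappa\tilde z\rangle+\beta)\big|>\vartheta'.\tag{B.4}
$$

List the readouts and the support of $Q$ as $(n_j,\beta_j,u_j)$, $j=2,4,\dots,2J$. Give the odd indices $j=1,3,\dots,2J-1$ the zero instruction.

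*States.* A state is $x=(b,h,g,j)$, where

- $b$ is one of three unit vectors in $\mathbb R^2$ at angles of $120^\circ$;
- $h\in\{\pm1\}$ and $g\in\{\pm1\}^2$;
- the *type* $j$ belongs to $\{+,-,1,\dots,2J\}$.

Define $\Xi(x)\in\mathbb R^2\times\mathbb R\times\mathbb R^2$ by

$$
\Xi(x)=\begin{cases}
\big(\kappa b/\varepsilon^2+\kappa\,1_{\{j=+\}}\,g/\varepsilon,\;\;0,\;\;0\big)&\text{if }j=\pm,\\[3pt]
\big(\kappa b/\varepsilon^2,\;\;\langle n_j,\kappa b/\varepsilon^2\rangle+\beta_j,\;\;u_j\big)&\text{if }j\ge1 .
\end{cases}
$$

Let $\xi_1=(0,\mu_1,\bar u)$, where $\bar u$ is a unit vector. Let $K$ be the convex hull of $\xi_1$ and the points $\Xi(x)$. Every $\xi=(z,\mu,u)\in K$ has $|z|\le R$, $|u|\le1$, and $|\mu|\le R'$ for some $R'\ge1$. Put $\varepsilon'=\varepsilon/R'$.

*Kernel.* Under a reference distribution $\pi$, the four components of $x$ are independent and $b,h,g$ are uniform. The types have the following probabilities.

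- The calm types $\pm$ have probabilities $p\varpi_\pm$.
- The shear types have total probability $1/2$, distributed according to $Q$.
- The odd and readout types share the remainder. Each has positive probability, and the readouts have total probability at most $1/R'$.

For $\xi=(z,\mu,u)\in K$, let

$$
\pi_\xi(x)=\pi(x)\big[1+2\varepsilon^2\langle b,z\rangle+\varepsilon'h\mu+\varepsilon\langle g,u\rangle\big].
$$

Since $\langle b,b'\rangle\ge-1/2$, the bracket is at least $\gamma-6\varepsilon>0$ at the points generating $K$, and hence on all of $K$. Under $\pi_\xi$, the type keeps its distribution and is independent of $(b,h,g)$, and

$$
\mathbb Eb=\varepsilon^2z,\qquad\mathbb Eh=\varepsilon'\mu,\qquad\mathbb Eg=\varepsilon u .\tag{B.5}
$$

Set $\bar\lambda_1=\pi_{\xi_1}$ and $\rho(\cdot|x)=\pi_{\Xi(x)}$. All transition probabilities are positive, and the types are independent over time.

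*Observations.* The calm types emit the two Gaussians of Step 1. Let $\bar m$ be the mean of the calm law. A state of type $j\ge1$ has

$$
m(x)=\frac{h/\varepsilon'-p\bar m}{1-p},\qquad\sigma(x)=M^j .
$$

By (B.5), $\pi_\xi(m)=\mu$. Since $\pi_\xi$ is affine in $\xi$, the filter satisfies

$$
\bar\lambda_t=\pi_{\xi_t},\qquad\xi_{t+1}=\lambda_t(\Xi)\in K,
$$

and the middle coordinate of $\xi_t$ is the center $\mu_t$.

It remains to choose $M$ large. From now on, constants may depend on all previous choices, but not on $M$, $y$ or $\xi\in K$. Put $\tau=M^{-\min(1,\nu-1)}$.

### Step 4: Estimates valid for every observation

By Assumption 2, the log-weight of a state of type $j\ge1$ differs from $\log[M^{-j}\omega(y/M^j,0)]$ by $O(1/M)$. Its $\mu$-derivative is also $O(1/M)$. The calm log-weights have bounded $\mu$-derivatives.

Let $q_j(y,\mu)$ be the posterior type probabilities computed with the exact calm weights and the simplified weights $M^{-j}\omega(y/M^j,0)$. These weights do not depend on $(b,h,g)$. By (B.5), the update $\xi\mapsto\xi'$ therefore differs from

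$$
z'=\kappa(z+q_+u),\qquad\mu'=\sum_{j\text{ even}}q_j\big(\langle n_j,\kappa z\rangle+\beta_j\big),\qquad u'=\sum_{j\text{ even}}q_ju_j\tag{B.6}
$$

by $O(1/M)$ in $C^1(K)$, uniformly in $y$.

Give the calm types the level $0$, and write $q_0=q_++q_-$. The weight at level $j$ is comparable to $M^{-j}\max(1,|y|/M^j)^{-\nu}$. Consider two levels with $j'\ge j+2$.

- If $|y|\ge M^{j+1}$, comparison with level $j+1$ gives $q_j=O(M^{1-\nu})$.
- Otherwise, comparison with level $j'-1$ gives $q_{j'}=O(1/M)$.

Thus, with suprema over the centers occurring in $K$,

$$
\min\Big(\sup_\mu q_j,\;\sup_\mu q_{j'}\Big)=O(\tau)\qquad\text{whenever }|j-j'|\ge2 .\tag{B.7}
$$

Only the calm weights depend on $\mu$ in the definition of $q_j$. Hence

$$
\partial_\mu q_+=O(q_0),\qquad\partial_\mu q_j=O(q_0q_j)=O(\tau)\quad(j\ge2).\tag{B.8}
$$

For two points $\xi,\tilde\xi\in K$, write $\Delta$ for their difference. Call the pair *admissible* if $\Delta z\ne0$ and, for some $(n,\beta,u^\circ)=\theta\,(n_j,\beta_j,u_j)$ with $\theta\in[0,1]$,

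$$
|\mu-\langle n,z\rangle-\beta|+|u-u^\circ|\le\sqrt\tau,\qquad|\Delta\mu-\langle n,\Delta z\rangle|+|\Delta u|\le\sqrt\tau\,|\Delta z| .
$$

**Lemma 3** *For large $M$, updating an admissible pair with any common observation gives an admissible pair. Moreover,*

$$
\Delta z'=\kappa\big(I+\bar a\,u^\circ n^\top\big)\Delta z+O(\sqrt\tau\,|\Delta z|),\qquad C^{-1}\le\frac{|\Delta z'|}{|\Delta z|}\le C,\tag{B.9}
$$

*where $\bar a$ is the average of $\partial_\mu q_+(y,\cdot)$ between $\mu$ and $\tilde\mu$. The same statements hold for tangent vectors in place of differences.*

**Proof of Lemma 3.** Admissibility gives $|\Delta\xi|\le C|\Delta z|$, and the first part of (B.9) follows from (B.6). The matrix $I+\bar a\,u^\circ n^\top$ is bounded. It has determinant one because $\langle n,u^\circ\rangle=0$. This proves the second part.

Now choose the even level $i$ with the largest $q_i(y,\mu)$, and put $\theta'=q_i(y,\mu)$. By (B.7), all other even levels have probability $O(\tau)$, and $\theta'\sup_\mu q_0=O(\tau)$. Together with (B.6) and (B.8), this gives

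$$
\theta'z'=\theta'\kappa z+O(\tau),\qquad\theta'\Delta z'=\theta'\kappa\Delta z+O(\tau|\Delta z|).
$$

Consequently,

$$
\begin{aligned}
\mu'&=\theta'\big(\langle n_i,z'\rangle+\beta_i\big)+O(\tau),&u'&=\theta'u_i+O(\tau),\\
\Delta\mu'&=\theta'\langle n_i,\Delta z'\rangle+O(\tau|\Delta z|),&\Delta u'&=O(\tau|\Delta z|).
\end{aligned}
$$

Since $|\Delta z|\le C|\Delta z'|$, the new pair is admissible once $\tau$ is small. The calculation for tangent vectors is identical. □

Let $y_1,\tilde y_1\in U$ be distinct. On $U$, the weights of all types $j\ge1$ and their $y$-derivatives are $O(1/M)$. After the first update, the center and the last coordinate of $\xi$ are therefore $O(1/M)$, and their differences are $O(|\Delta y_1|/M)$. Also,

$$
\Delta z_2=\kappa\big[q(\tilde y_1,\mu_1)-q(y_1,\mu_1)\big]\bar u+O(|\Delta y_1|/M).
$$

By (B.2), the pair is admissible at date 2 with $\theta=0$. By Lemma 3 it remains admissible forever, whatever the later data. The same holds for the tangent vector $\partial_{y_1}\xi_t$.

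### Step 5: Comparison with the planar system

Let $\mathcal F_t$ be generated by the states and observations before date $t$. We claim that, for large $M$ and all $t\ge2$,

$$
\mathbb E\Big[\log\frac{|\Delta z_{t+T}|}{|\Delta z_t|}\,\Big|\,\mathcal F_t\Big]\ge1\qquad\text{whenever }|\Delta z_t|\le\delta_0 .\tag{B.10}
$$

We also claim the same inequality for the tangent vector, with no restriction on its size.

Call an observation *$A$-typical* if its type is calm and $|y|\le A$, or if its type is $j\ge1$ and $1/A\le|y|/M^j\le A$. The state means do not depend on $M$. By taking $A$ large, we can thus make the conditional probability that the next $T$ observations are all $A$-typical as close to one as desired, uniformly in large $M$. By (B.9), the complementary event contributes arbitrarily little to (B.10). The same is true in the planar system.

Fix such an $A$. At a typical observation of type $j\ge1$, we have $q_j=1-O(\tau)$ and $\bar a=O(\tau)$. At a typical calm observation, $q_0=1-O(1/M)$, and $q_+-q$ and its $\mu$-derivative are $O(1/M)$.

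Start two planar systems at $z_t$ and $\tilde z_t$, with the instruction supplied by admissibility. Drive them by the actual types and calm observations. If all $T$ observations are typical, (B.6) shows that positions and instructions agree with those of the planar systems up to $O(\sqrt\tau)$.

Since $a$ is uniformly continuous on compact sets, the $T$ matrices in (B.9) converge uniformly to their planar counterparts as $M\to\infty$. Their inverses are bounded, so the logarithmic growth of the difference converges uniformly too. Lemma 2 now gives (B.10).

### Step 6: Conclusion

*Part (i).* Over blocks of length $T$, the increments of $\log|\partial_{y_1}z_t|$ are bounded and have conditional mean at least one. The strong law for bounded martingale differences gives

$$
\liminf_t\,t^{-1}\log|\partial_{y_1}z_t|\ge1/T\qquad\text{almost surely.}
$$

Since $\xi_{t+1}=\lambda_t(\Xi)$ and $\lambda_t(\ell_t)=0$, we have $|\partial_{y_1}z_{t+1}|\le R\operatorname{osc}\ell_t$. As $y_1\ne\mu_1$, part (i) holds with $\Lambda=1/T$.

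*Parts (ii) and (iii).* Almost surely, $|\Delta z_t|>\delta_0$ infinitely often. Otherwise (B.10) and the same strong law would force $|\Delta z_t|\to\infty$.

At each such date, some readout satisfies (B.4). With conditional probability bounded below, $y_t$ is a typical observation of that type, and $y_{t+1}$ is calm and lies in a fixed small neighborhood of $y_*$. On this event, (B.4) and (B.6) show that the two filters at date $t+1$ give type $+$ probabilities that differ by more than $\vartheta$, provided $M$ is large.

The conditional Borel–Cantelli lemma, applied separately to even and odd dates, proves (ii). Step 1 then gives (iii).

*Part (iv).* The Huberized weight is at least the Gaussian density. By convexity of the Kullback-Leibler divergence, the efficiency cost is at most the predicted average of

$$
\log\int\omega_c\Big(r,\frac{\mu_t-m(x)}{\sigma(x)}\Big)\,dr .
$$

For types $j\ge1$, this expression tends uniformly to $\alpha_c$ as $M\to\infty$. The calm types have total probability $p$. For them, Lemma 1 bounds the expression by $C_1+\log(1+|\mu_t|)$, where $C_1$ does not depend on $L$.

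The middle coordinate of $\Xi$ is at most $R+L$ in absolute value, except at readout types. By the estimates of Step 5, the expected filtered probability of the readout types converges to their true probability, uniformly in $t$. That probability is at most $1/R'$. Hence $\mathbb E|\mu_t|\le R+L+2$ for large $M$.

By Jensen's inequality, the expected cost is at most

$$
\alpha_c+p\,[C_1+\log(R+L+3)]+o(1)\qquad(M\to\infty).
$$

The middle term tends to zero as $L\to\infty$. Choose $L$ and then $M$ large. □

## Proof of Proposition 4

We first bound the mean distance between the two filters from below, using negative moments in the manner of Baxendale and Stroock (1988).

The logarithmic ratio $Z$ in (B.10) is bounded. So there is a small $s>0$ such that $\mathbb E(e^{-sZ}|\mathcal F_t)\le1-s/2$ whenever $|\Delta z_t|\le\delta_0$. Using (B.9) in the other case, we obtain

$$
\mathbb E\big(|\Delta z_{t+T}|^{-s}\,\big|\,\mathcal F_t\big)\le(1-s/2)\,|\Delta z_t|^{-s}+C .
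$$

Thus $\limsup_t\mathbb E|\Delta z_t|^{-s}$ is bounded by a constant that does not depend on the distinct values $y_1,\tilde y_1\in U$. Since $|\Delta z_{t+1}|\le2R\|\lambda_t-\tilde\lambda_t\|_{TV}$, Jensen's inequality gives

$$
\liminf_t\mathbb E\|\lambda_t-\tilde\lambda_t\|_{TV}\ge\delta_1>0 .\tag{B.11}
$$

The argument applies equally when $x_2\sim\pi$, because the distribution of the types is unchanged.

Now draw $y_1$ and $\tilde y_1$ independently from the law of the first observation. Independently, generate common later data from $x_2\sim\pi$. Write $\mathbb E_0$ for expectation in this experiment.

By Step 3, $\rho(\cdot|x)\ge\varepsilon\pi$. We can therefore couple the two particle filters so that, at each date from 2 onward, they receive identical particles with probability at least $\varepsilon^N$. Once this happens they agree forever. The triangle inequality and symmetry give

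$$
\mathbb E_0\|\lambda_t-\tilde\lambda_t\|_{TV}\le2\,\mathbb E_0\|\lambda_t^N-\lambda_t\|_{TV}+(1-\varepsilon^N)^{t-1}.
$$

By (B.11) and Fatou's lemma, the lower limit of the left side is at least $\delta_1\mathbb P(y_1\in U)^2$.

Finally, $\rho(\cdot|x)\ge\varepsilon\pi$ implies that the true law of $(y_1,y_2,\dots)$ dominates $\varepsilon$ times its law in this experiment. The result holds with $\delta=\varepsilon\,\delta_1\mathbb P(y_1\in U)^2/2$. □

## Proof of Proposition 5

For the state-centered rule, $|\partial_y\log w|\le\min(\sqrt c/\sigma,\;c/|y-m|)$. Since $|y-\mu|\le|y-m|+\operatorname{osc}m$, we get $S_1\le2(c+d\sqrt c)$. Proposition 1 applies with $\Gamma=0$. Each weight dominates the Gaussian density and integrates to $e^{\alpha_c}$, which bounds the efficiency cost.

Now take any regular center-free rule. By (B.3), there are $\sigma>1$ and $y$ at which the log-ratio of the weights of $\mathcal N(0,1)$ and $\mathcal N(0,\sigma^2)$ has a nonzero $y$-derivative $\zeta$. This derivative does not depend on the center. Add a third state $\mathcal N(d,1)$ and use the uniform initial distribution. Then $\mu_1=d/3$, and $S_1\ge|\zeta|\,|y-d/3|$ at $y_1=y$. □
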